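# Spatial disaggregation of time series with unknown spatial weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial disaggregation splits a national series among $n$ regions using regional covariates and a spatial weight matrix that is taken as known. We determine how much data is needed when this matrix is unknown. The model is a spatial autoregression with region-specific slopes, spillovers and persistence, the persistence parameters being drawn from bounded densities. For every connected network of bounded degree that meets our regularity conditions, $T=n\exp(C\sqrt{\log n})$ national totals suffice to recover almost all links. They also suffice to disaggregate asymptotically as well as an oracle that knows the model, with no regional outcome ever observed. The rate is optimal up to the constant $C$. With $T\le n\exp(c\sqrt{\log n})$ both tasks are impossible, even when the network is known up to a relabelling of the regions. We also determine the value of anchoring. For reaching oracle accuracy, $T$ national totals are worth about $\log^2(T/n)$ complete regional cross-sections.

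## 1. Introduction

Many economic quantities are measured regularly for a country and rarely for its regions. Regression methods in the tradition of Chow and Lin (1971) distribute an observed aggregate with the help of indicators available at the finer level. Their dynamic versions add a lag of the outcome (Santos Silva and Cardoso, 2001).

Tobar et al. (2025) carried this approach to the spatial setting. They combine a spatial autoregressive (SAR) model with the adding-up restriction and with a few observed regional values, called anchors. Their method needs the weight matrix $W$, and the choice matters. In their application to Spanish GDP, the unanchored mean absolute percentage error is $0.84$ with contiguity weights and $0.15$ with socio-economic weights. They leave the estimation of $W$ open. The underlying question is whether a national series can itself reveal how its regions interact.

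Existing estimators of $W$ use the outcomes of all units (Manresa, 2016; de Paula et al., 2020), which are exactly what is missing here. The aggregation literature recovers distributional features of micro parameters (Pesaran and Chudik, 2014). In systems theory, identification of a network from few outputs is governed by observability (van Waarde et al., 2021; Gill and Li, 2026). It is also known that generic self-dynamics allow a single signal attached to all nodes to control, or dually to observe, a network (Cowan et al., 2012). These results give no sample size. The available finite-sample guarantees depend on the condition number of the observability matrix, unavoidably so for unrestricted systems (Bakshi et al., 2023). With one output and geometrically decaying responses, that number is exponential in $n$; see also Sun et al. (2023).

This article shows that for sparse spatial models the true requirement is almost linear in $n$. First, we give a polynomial-time procedure that recovers the network and attains oracle accuracy from $n\exp(C\sqrt{\log n})$ totals. Second, we prove a lower bound of the same form for every admissible network. Third, we show that order $\log n$ anchored cross-sections are needed to replace the long series, and that any larger order is enough. Finally, we show that two of our assumptions cannot be dropped. With equal persistence in all regions, no length of the national series is enough. Without connectivity, the requirement rises to $n^{1+\Theta(1)}$.

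The main new tool is Lemma 4. It shows that the observability matrix, although exponentially ill-conditioned, loses only a factor $\exp(O(\sqrt{\log n}))$ in the directions that separate two sparse networks at a typical region.

## 2. Spatial autoregressive model with unknown weights

### 2.1. Definition of the model

Let $Y_{it}$ be the centred outcome of region $i$ at time $t$, and let $z_{it}\in\mathbb R^k$ be its covariates. We consider the stationary solution of

$$Y_{it}=\rho_i\sum_{j=1}^n w_{ij}Y_{jt}+\gamma_iY_{i,t-1}+z_{it}^\top\beta_i+u_{it}.\tag{1}$$

This is a heterogeneous dynamic SAR model of the kind studied by Aquaro et al. (2021). The equation of Tobar et al. is the case $\gamma_i=0$, $\rho_i=\rho$, $\beta_i=\beta$. All of $W$, $\rho_i$, $\gamma_i$ and $\beta_i$ are unknown.

The data consist of:

- the covariates up to time $T$, including presample values;
- the totals $Y_{at}=\sum_iY_{it}$ for $1\le t\le T$, collected in $Y_a$;
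- $m\ge0$ anchors, which are values $Y_{it}$ at positions fixed in advance, collected in $Y_H$.

Stack the regions into $Y_t,U_t\in\mathbb R^n$ and $Z_t\in\mathbb R^{nk}$. Let $B$ be the matrix with $(BZ_t)_i=z_{it}^\top\beta_i$, and put

$$S=\operatorname{diag}(\rho_i)W,\qquad F=I-S,\qquad \Gamma=\operatorname{diag}(\gamma_i),\qquad G(\zeta)=(F-\zeta\Gamma)^{-1}=\sum_{l\ge0}G_l\zeta^l .$$

A *link* is a pair $(i,j)$ with $S_{ij}>0$. Equation (1) becomes

$$Y_t=\mu_t+V_t,\qquad \mu_t=\sum_{l\ge0}G_lBZ_{t-l},\qquad V_t=\sum_{l\ge0}G_lU_{t-l}.$$

With $h(\zeta)^\top=\mathbf 1^\top G(\zeta)=\sum_lh_l^\top\zeta^l$, the totals satisfy

$$Y_{at}=\sum_{l\ge0}\sum_{i=1}^n h_{l,i}\,\beta_i^\top z_{i,t-l}+\mathbf 1^\top V_t.\tag{2}$$

Our benchmark is the oracle $Y^*=\mathbb E(Y\mid Z,Y_a,Y_H,\Gamma)\in\mathbb R^{nT}$, computed under the true model. It is the anchored predictor of Tobar et al. for model (1), with every parameter known. The *regret* of a predictor $\hat Y$ is its excess mean squared error,

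$$R(\hat Y)=\frac{\mathbb E\|\hat Y-Y\|^2-\mathbb E\|Y^*-Y\|^2}{nT}=\frac{\mathbb E\|\hat Y-Y^*\|^2}{nT}.$$

### 2.2. Estimation and accuracy

Fix integers $k\ge1$ and $d\ge2$, and positive numbers $\kappa\ge1$, $w_0$, $\bar\rho$ and $\underline\gamma<\bar\gamma$, with $\bar\rho+\bar\gamma<1$. Positive constants $c,C,\alpha,\dots$ depend only on these quantities. Throughout, $n$ exceeds such a constant.

**Assumption 1.** The processes $(Z_t)$ and $(U_t)$ are independent, centred, stationary and Gaussian. Over any finite set of consecutive periods, the covariance matrix of the stacked $U_t$ is at most $\kappa I$. That of the stacked $Z_t$ lies between $\kappa^{-1}I\otimes\Sigma_Z$ and $\kappa I\otimes\Sigma_Z$, for some $\Sigma_Z\succeq I$ with diagonal entries at most $\kappa$.

Assumption 1 allows AR(1) errors, and covariates with serial correlation and national factors. It requires some idiosyncratic variation in each covariate.

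**Assumption 2.** The matrix $W$ is nonnegative and irreducible, with zero diagonal and unit row sums. Each row and column has at most $d$ nonzero entries, and the column sums of all powers of $W$ are at most $\kappa$. Moreover $0<\rho_i\le\bar\rho$, and the nonzero entries of $S$ are at least $w_0$.

Assumption 2 covers the row-standardized contiguity matrix of every connected map with at most $d$ neighbours per region. In that case $d_i(W^l)_{ij}=d_j(W^l)_{ji}$, where $d_i$ is the degree of $i$, so the column sums are at most $d$. Weighted and directed networks are also allowed.

**Assumption 3.** For every $i$, $\|\beta_i\|_\infty\le\kappa$ and $\beta_{i1}\ge1/\kappa$.

Thus one indicator is informative in every region.

**Assumption 4.** The $\gamma_i$ are independent of each other and of $(Z,U)$. Each has a density bounded by $\kappa$ and supported in $[\underline\gamma,\bar\gamma]$.

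Assumption 4 is a quantitative form of genericity, as in smoothed analysis (Spielman and Teng, 2004). The parameters $W$, $\rho_i$ and $\beta_i$ remain arbitrary and nonrandom. Expectations include the draw of $\Gamma$.

The procedure first estimates impulse responses and then solves linear equations for the network, a scheme also used by van Waarde et al. (2021). Define

$$g_{l,i}=\beta_{i1}h_{l,i},\qquad g_{-1}=0,\qquad a^j=\operatorname{diag}(\beta_{i1})^{-1}Fe_j,\qquad b^j=\gamma_j/\beta_{j1}.$$

Column $j$ of the identity $h(\zeta)^\top(F-\zeta\Gamma)=\mathbf 1^\top$ reads

$$g_l^\top a^j-b^jg_{l-1,j}=1_{\{l=0\}},\qquad l\ge0.\tag{3}$$

**Step 1.** Let $L=\lceil\log^2T\rceil$ and $X_t=(Z_t^\top,\dots,Z_{t-L}^\top)^\top$. Regress $Y_{at}$ on $X_t$ by least squares. Let $\hat\omega_{l,i}\in\mathbb R^k$ be the coefficient of $z_{i,t-l}$ and $\hat g_{l,i}$ its first coordinate. Both are set to zero for $l\notin[0,L]$.

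**Step 2.** For each $j$, let $(\hat a^j,\hat b^j)$ minimize

$$\sum_{l\ge0}\bigl|\hat g_l^\top a-b\,\hat g_{l-1,j}-1_{\{l=0\}}\bigr|\tag{4}$$

subject to $b\in[0,\kappa]$, $a_j\in[1/\kappa,\kappa]$ and $a_i\in[-\kappa,0]$ for $i\ne j$, with at most $d$ of these $a_i$ nonzero.

**Step 3.** Set $\hat S_{ij}=-\hat a^j_i/\hat a^i_i$ for $i\ne j$, and $\hat S_{ii}=0$. Rescale any row whose sum exceeds $\bar\rho$ so that it sums to $\bar\rho$. Set $\hat\gamma_j=\min(\bar\gamma,\hat b^j/\hat a^j_j)$. Set $\hat\beta_j=\hat\omega_{0,j}/(\hat g_{0,j}\hat a^j_j)$, with coordinates clipped to $[-\kappa,\kappa]$.

**Step 4.** Compute $\hat\mu_t=\sum_{l\le L}\hat G_l\hat BZ_{t-l}$ from these estimates. Let $\hat Y$ be the orthogonal projection of $\hat\mu$ onto the affine space of arrays that match the totals and the anchors.

Step 2 solves $n\binom{n-1}{d}$ linear programs, so the procedure runs in polynomial time for fixed $d$. Since $W$ has unit row sums, $S$ determines both $W$ and the $\rho_i$. We measure the estimation error by

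$$\mathcal L=\frac1n\Bigl(\sum_{i,j}|\hat S_{ij}-S_{ij}|+\sum_i|\hat\gamma_i-\gamma_i|+\sum_i\|\hat\beta_i-\beta_i\|_1\Bigr).$$

**Theorem 1.** *Under Assumptions 1–4 there are constants $C,\alpha>0$ such that, whenever $T\ge n\exp(C\sqrt{\log n})$:*

*i) $\mathbb E\mathcal L\le(n/T)^\alpha$.*

*ii) The rule that declares a link when $\hat S_{ij}\ge w_0/2$ misclassifies at most $n(n/T)^\alpha$ pairs in expectation. If $T\ge n^{1+2/\alpha}$, it recovers the network exactly with probability at least $1-1/n$.*

*iii) $R(\hat Y)\le(n/T)^\alpha+C(T+m)/(nT)$. In particular, the regret without anchors tends to zero as $n\to\infty$.*

*Proof.* See Appendix B.

### 2.3. Comparison between national totals and regional anchors

We now show that the sample size in Theorem 1 cannot be reduced, and we quantify the contribution of anchors. Define

$$\iota=\frac{\log^2(e+T/n)+m/n}{\log n}.$$

For the lower bound, fix any matrix $S_0$ allowed by Assumption 2. Let $S$ be obtained from $S_0$ by a uniformly random relabelling $\pi$ of the regions, independent of $(\Gamma,Z,U)$. Take $\beta_i=(1,0,\dots,0)^\top$, and let $Z$ and $U$ be standard Gaussian white noise. The analyst knows $S_0$, $\Gamma$ and the rest of the model, but not $\pi$. We call this the *relabelling experiment*.

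**Theorem 2.** *Under Assumptions 1–4 there are constants $c,C>0$ with the following properties.*

*i) In the relabelling experiment, any list of at most $dn$ pairs computed from the data contains at most $Cn\sqrt\iota$ true links in expectation.*

*ii) In the relabelling experiment, if $\iota\le c$ and $T\ge\log^2n$, every predictor has regret at least $c$ on average over $\pi$.*

*iii) If the anchors include $q\ge\log n$ complete cross-sections, there is a predictor whose regret is at most $C\{\sqrt{(\log n)/q}+(T+m)/(nT)\}$ in every model satisfying the assumptions.*

*Proof.* See Appendix C.

Let $R^*$ be the minimax regret over all models satisfying Assumptions 1–4, a class we take to be nonempty. Theorems 1 and 2 give the following.

**Corollary 1.** *Suppose the anchors are $q\ge0$ complete cross-sections, and let $n\to\infty$ with $T\ge\log^2n$ and $q/T\to0$. Then*

$$\frac{q+\log^2(e+T/n)}{\log n}\to\infty\ \Longrightarrow\ R^*\to0,\qquad\quad \frac{q+\log^2(e+T/n)}{\log n}\le c\ \Longrightarrow\ R^*\ge c.$$

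*Without anchors, the length required for oracle accuracy is $T=n\exp(\Theta(\sqrt{\log n}))$.*

The rate has a simple interpretation. The totals measure each region's impulse response to precision $\varepsilon=\sqrt{n/T}$. About $\log(1/\varepsilon)$ lags exceed this precision, and each carries about $\log(1/\varepsilon)$ bits. Naming the neighbours of a region takes order $\log n$ bits, so $\log^2(1/\varepsilon)\gtrsim\log n$ is necessary. Theorem 1 says that on every admissible network a constant fraction of these bits can be used.

**Proposition 1.**

*i) Replace Assumption 4 by $\Gamma=\gamma I$ with $0\le\gamma\le\bar\gamma$, and let $S_0=\rho W_0$ with $W_0$ doubly stochastic. Then Theorem 2 i)–ii) hold with $\iota=(1+m/n)/\log n$, however large $T$ is.*

*ii) Drop irreducibility from Assumption 2. Then Theorem 1 holds for $T\ge n^C$. For a network of disjoint pairs with a common $\rho$, Theorem 2 i)–ii) hold with $\log(e+T/n)$ in place of its square. Hence $T\ge n^{1+c}$ is necessary without anchors.*

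*Proof.* See Appendix D.

Part i) includes the static model of Tobar et al. Unequal column sums, which they assume, do not make $W$ identifiable in that model. The law of the totals depends on $W$ only through $h_0$. Given links $(i,j)$ and $(i',j')$ on four distinct regions, one can add a small positive multiple of $(e_i/h_{0,i}-e_{i'}/h_{0,i'})(e_{j'}-e_j)^\top$ to $W$. The result is another row-standardized weight matrix with the same $h_0$.

Part ii) shows that connected networks are easier to learn than fragmented ones. In a connected network, the impulse response of a region reflects the persistence of many others, and this distinguishes it from the other regions.

### Limitations

The results are asymptotic, and the constants in the upper and lower bounds do not match. They do not justify estimating $W$ from a few dozen annual totals. We assume Gaussian data, positive spillovers and bounded degrees. The variables are centred because regional intercepts enter the total through a single linear combination and cannot be recovered from it.

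## 3. Conclusions

When regions differ in persistence and form a sparse connected network, the weight matrix need not be specified in advance. It can be learned from the national series and the regional indicators, and the required length is $n\exp(\Theta(\sqrt{\log n}))$. The information in that series grows only as $\log^2(T/n)$, so a moderate number of regional benchmarks does the work of a very long national record. The constant in the exponent and the case of growing degrees remain open.

## Appendix A. Matrices and preliminary results

For a matrix $M$, $|M|$ denotes the entrywise modulus and $|M|_1$ the sum of the entries of $|M|$. We use four known results.

**(F1)** (Hanson–Wright inequality; Rudelson and Vershynin, 2013.) If $x\in\mathbb R^D$ is centred Gaussian with covariance norm at most $\sigma^2$, then

$$\mathbb P\bigl(\bigl|\|x\|^2-\mathbb E\|x\|^2\bigr|>Du\sigma^2\bigr)\le2e^{-cD\min(u,u^2)}.$$

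Consider $N\ge2$ centred, jointly stationary Gaussian scalar processes, each with covariance matrices of norm at most $C$. Let $\Delta_D$ be the largest deviation of their empirical second moments and cross moments, over $D$ fixed dates, from the expected values. Polarization and a union bound give $\mathbb E\Delta_D\le C\{\sqrt{(\log N)/D}+(\log N)/D\}$.

**(F2)** (Two-constants theorem; Ransford, 1995, Section 4.3.) Let $\Omega\subset\mathbb C$ be a connected open set containing the closed unit disc, and let $E\subset\Omega$ be compact. There is $\theta\in(0,1]$ such that $\sup_E|f|\le(\sup_{|\zeta|\le1}|f|)^\theta$ for every holomorphic $f$ with $|f|\le1$ on $\Omega$.

**(F3)** (Carbery and Wright, 2001.) On a fixed box, let $Q$ be a real polynomial of degree at most $D$ with some coefficient of modulus at least $c$. Then $\operatorname{Leb}\{|Q|\le\tau\}\le C\tau^{1/D}$, where $C$ depends only on the box, $D$ and $c$.

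**(F4)** (Hautus, 1969.) For a $v\times v$ matrix $M$, the rows $\mathbf 1^\top M^l$, $0\le l<v$, are linearly independent if and only if $\mathbf 1^\top x\ne0$ for every complex eigenvector $x$ of $M$.

Fix $r>1$ such that $\nu=1-r^2\bar\gamma>\bar\rho$. Define the connected open set

$$\Omega=\{|\zeta|<r^2\}\cup\{\operatorname{Re}\zeta<0\}\cup\{|\zeta|>2/\underline\gamma\}.$$

**Lemma 1.** *There is a nonnegative matrix $\bar G$, with row and column sums at most $C$, such that entrywise $|G(\zeta)|\le\bar G$ on $\Omega$ and $|G_l|\le r^{-l}\bar G$. Also $G_0\ge I+S$ entrywise. Given $\Gamma$, the covariance matrices of $(V_t)$ have norm at most $C$. So do those of each scalar covariate, of $(\mu_{it})_t$ and of $(Y_{it})_t$. Finally,*

$$\mathbb E\|Y^*-\mu\|^2\le C(T+m).\tag{5}$$

*Proof.* On $\Omega$ we have $|1-\zeta\gamma_i|\ge\nu$. With $D=I-\zeta\Gamma$, the series $G=\sum_l(D^{-1}S)^lD^{-1}$ is dominated by $\bar G=\sum_l\nu^{-l-1}\bar\rho^{\,l}W^l$. Assumption 2 bounds the row and column sums of $\bar G$. Cauchy's formula on $|\zeta|=r$ gives the bound on $G_l$, and $G_0=\sum_lS^l\ge I+S$.

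It follows that $\sum_l\|G_l\|_2\le C$, and that the coefficients of $\mu_{it}$ have $\ell_1$ norm at most $C$. Assumption 1 and the triangle inequality then give the covariance bounds.

Given $\Gamma$, the vector $Y^*-\mu$ is the conditional expectation of the Gaussian vector $V$ given $T+m$ linear functionals of it. Its covariance has rank at most $T+m$ and norm at most $C$, which proves (5). ∎

Put $\lambda_i=1/\gamma_i$ and $\Lambda=\Gamma^{-1}$. The $\lambda_i$ are independent, lie in $[1,1/\underline\gamma]$, and have densities at most $\kappa$. For $\xi\in\mathbb R^n$ define

$$p_l(\xi)=\mathbf 1^\top(\Lambda F)^l\Lambda\xi=\sum_{i_0,\dots,i_l}\lambda_{i_l}F_{i_li_{l-1}}\lambda_{i_{l-1}}\cdots F_{i_1i_0}\lambda_{i_0}\xi_{i_0}.\tag{6}$$

Draw an arrow $j\to i$ when $S_{ij}>0$. Then (6) is a sum over walks of $l$ steps starting in the support of $\xi$, in which each step follows an arrow or stays in place. With $C_1=(1+d)/\underline\gamma$,

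$$|p_l(\xi)|\le C_1^{l+1}\|\xi\|_1.\tag{7}$$

The data inform us about $h$ near $\zeta=0$, where every coefficient depends on the whole network. The local quantities $p_l$ are the coefficients of $h$ at infinity. The next lemma passes from one to the other. Let $s=2d+1$.

**Lemma 2.** *Let $\|\xi\|_1\le s$, $|\xi_0|\le1$ and $f(\zeta)=h(\zeta)^\top(\xi-\xi_0\zeta e_j)$. If $|f|\le\varepsilon$ on the closed unit disc, then for a constant $\theta>0$,*

$$|\xi_0|\le C\varepsilon^\theta\qquad\text{and}\qquad|p_l(\xi)|\le C^{l+1}\varepsilon^\theta\quad(l\ge0).$$

*Proof.* We have $\zeta h(\zeta)^\top e_j=\lambda_j(h(\zeta)^\top Fe_j-1)$, so Lemma 1 gives $|f|\le C$ on $\Omega$. By (F2), $|f|\le C\varepsilon^\theta$ on the circle $|\zeta|=4/\underline\gamma$.

For large $|\zeta|$ we have $G(\zeta)=-\sum_l\zeta^{-l-1}(\Lambda F)^l\Lambda$. The Laurent series of $f$ on $|\zeta|>2/\underline\gamma$ is therefore

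$$f(\zeta)=\xi_0\lambda_j+\sum_{l\ge0}\zeta^{-l-1}\{\xi_0\,p_{l+1}(e_j)-p_l(\xi)\}.$$

Cauchy's estimate for the constant term bounds $\xi_0$. The estimates for the other terms, together with (7), bound $p_l(\xi)$. ∎

**Lemma 3.** *Let $\mathcal V$ be a set of at most $s$ regions and let $0<\tau\le1$. With probability at least $1-C\tau^{1/s^2}$, every $\xi$ supported in $\mathcal V$ satisfies $\|\xi\|_1\le C\tau^{-1}\max_{l<s}|p_l(\xi)|$.*

*Proof.* Let $v=|\mathcal V|$, and let $Q$ be the determinant of the matrix $(p_l(e_i))_{0\le l<v,\ i\in\mathcal V}$. The entries are bounded by (7). By Cramer's rule it suffices to show that $\mathbb P(|Q|\le\tau)\le C\tau^{1/s^2}$.

The polynomial $Q$ is homogeneous in $\lambda$, of degree $v(v+1)/2\le s^2$. Condition on the $\lambda_i$ outside $\mathcal V$. The part of $Q$ of full degree in the remaining variables is obtained by setting those outside $\mathcal V$ to zero. It equals

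$$Q_0=\det\Lambda_{\mathcal V}\cdot\det\bigl[\mathbf 1^\top(\Lambda_{\mathcal V}F_{\mathcal V})^l\bigr]_{0\le l<v},$$

where the subscript denotes a principal submatrix.

We claim that $Q_0\not\equiv0$ whenever $I-F_{\mathcal V}$ is nonnegative, with zero diagonal and row sums at most $\bar\rho$. This is clear for $v=1$. For the induction step, let $F'$ be the leading block of size $v-1$, and write the last column of $F_{\mathcal V}$ as $(-y^\top,1)^\top$ with $y\ge0$. Choose a diagonal $\Lambda'$ at which the polynomial for $F'$ is nonzero. Then $\Lambda'$ is invertible. At $\Lambda_{\mathcal V}=\operatorname{diag}(\Lambda',0)$,

$$\Lambda_{\mathcal V}F_{\mathcal V}=\begin{pmatrix}\Lambda'F'&-\Lambda'y\\0&0\end{pmatrix}.$$

An eigenvector with last coordinate zero comes from an eigenvector of $\Lambda'F'$, so its sum is nonzero by (F4). Any other eigenvector has eigenvalue zero and is proportional to $((F')^{-1}y,1)$, which is nonnegative and has positive sum. By (F4), the second determinant in $Q_0$ is nonzero at this point. It remains nonzero when the last diagonal entry is replaced by a small positive number. This proves the claim.

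The matrices covered by the claim form a compact set. Hence $Q_0$ has a coefficient of modulus at least $c$, uniformly over them. Now apply (F3) and the density bound. ∎

Let $\Xi_j$ be the set of $\xi\in[-1,1]^n$ with at most $s$ nonzero entries, such that $\xi_i\ge0$ whenever $i\ne j$ and $S_{ij}=0$. Put $K=\lceil\sqrt{\log n}\rceil$ and $A=3^s$.

**Lemma 4.** *There is a constant $C_2$ such that the following holds for every $j$ and every $0<\eta\le e^{-C_2K}$. With probability at least $1-2\eta^{1/(4s^2)}$, every $\xi\in\Xi_j$ with*

$$\max_{0\le l\le K}|p_l(\xi)|\le\eta^A\tag{8}$$

*satisfies $\|\xi\|_1\le C\sqrt\eta$.*

*Proof.* "Distance" refers to the network with directions ignored. Call a region *far* if its distance from $j$ exceeds $2Ks$, and *near* otherwise.

**1. A bound for one vector.** Fix $\xi'\in\Xi_j$ whose support $\mathcal V$ contains a far region $i^*$, and whose nonzero entries have modulus at least $\delta/2$. We show that for every $u>0$,

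$$\mathbb P\Bigl(\max_{1\le l\le K}|p_l(\xi')|\le u\Bigr)\le\Bigl(\frac{4\kappa u}{w_0^K\delta}\Bigr)^K.\tag{9}$$

Let $\mathcal V'$ be the set of points reachable from $i^*$ by jumps of distance at most $2K$ within $\mathcal V$. All its points lie within distance $2K(s-1)$ of $i^*$, and hence at distance more than $2K$ from $j$. Thus $\xi'\ge\delta/2$ on $\mathcal V'$. Also, $\mathcal V\setminus\mathcal V'$ is at distance more than $2K$ from $\mathcal V'$.

By irreducibility there is a directed path from $\mathcal V'$ to $j$. Take a shortest one, $x_0\to x_1\to\cdots$. Its length exceeds $2K$. For $1\le l\le K$, the region $x_l$ cannot be reached from $\mathcal V'$ in fewer than $l$ steps. It cannot be reached from $\mathcal V\setminus\mathcal V'$ in $K$ or fewer steps.

By (6), $p_l(\xi')$ therefore does not involve $\lambda_{x_{l+1}},\dots,\lambda_{x_K}$, and it is affine in $\lambda_{x_l}$. Every walk contributing to the slope starts in $\mathcal V'$ and follows exactly $l$ arrows. All these contributions have sign $(-1)^l$, so none cancel. The walk $x_0,\dots,x_l$ alone contributes at least $w_0^K\delta/2$ in modulus.

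Condition on all $\lambda_i$ other than $\lambda_{x_1},\dots,\lambda_{x_K}$, and reveal these in order. At stage $l$, the conditional probability that $|p_l(\xi')|\le u$ is at most $4\kappa u/(w_0^K\delta)$. This proves (9).

**2. Far entries are small.** Suppose that $\xi\in\Xi_j$ satisfies (8) and has a far entry of modulus at least $\eta$. It has at most $s-1$ other nonzero entries. So for some $\delta\in\{\eta,\eta^3,\dots,\eta^{3^{s-1}}\}$, no entry has modulus in $[\delta^3,\delta)$.

Round each entry towards zero to a multiple of $\delta^3$. The resulting $\xi'$ is a vector of the type considered in part 1. By (7), (8) and $\eta^A\le\delta^3$,

$$\max_{l\le K}|p_l(\xi')|\le u:=2sC_1^{K+1}\delta^3.$$

Since $\delta\le e^{-C_2K}$, the right side of (9) is at most $\delta^K$ for this $u$ when $C_2$ is large. For each $\delta$ there are at most $(3n\delta^{-3})^s$ possible vectors $\xi'$. The probability that such a $\xi$ exists is thus at most

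$$s(3n)^s\eta^{K-3s}\le\eta\cdot s(3n)^se^{-C_2K^2/2}\le\eta.$$

Here we used $K\ge6s+2$, $K^2\ge\log n$ and a large $C_2$.

**3. Near entries are small.** There are at most $(2d+1)^{2Ks}$ near regions, and hence at most $e^{CK}$ sets of at most $s$ of them. Apply Lemma 3 to all these sets with $\tau=\sqrt\eta$. The total failure probability is at most $Ce^{CK}\eta^{1/(2s^2)}$, which is at most $\eta^{1/(4s^2)}$ when $C_2$ is large.

Outside the two exceptional events, let $\xi\in\Xi_j$ satisfy (8). Its far entries have modulus less than $\eta$. By (7) and (8), its near part $\xi''$ satisfies $\max_{l<s}|p_l(\xi'')|\le C\eta$. Lemma 3 gives $\|\xi''\|_1\le C\sqrt\eta$, and the result follows. ∎

## Appendix B. Proof of Theorem 1

Let $\varepsilon=(n/T)^{1/3}$ and $N=nk(L+1)$. The hypothesis on $T$ gives $\log T\le2\log^2(T/n)$, so every fixed power of $L$ is $(T/n)^{o(1)}$. Since $T/n$ is large, a constant multiplying a power of $n/T$ can be absorbed by decreasing $\alpha$.

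**1. Impulse responses.** Let $\tilde X_t=(I\otimes\Sigma_Z^{-1/2})X_t$. Its covariance has eigenvalues in $[1/\kappa,\kappa]$. For a unit vector $y$, the process $y^\top\tilde X_t$ has covariance matrices of norm at most $\kappa(L+1)$.

Apply (F1) on a $1/4$-net of the unit sphere with at most $9^N$ points. We obtain an event $\mathcal E$ with

$$\mathbb P(\mathcal E^c)\le2\cdot9^Ne^{-cT/L^2}\le T^{-3},$$

on which the sample second-moment matrix of $\tilde X_t$ has eigenvalues in $[1/(2\kappa),2\kappa]$. On $\mathcal E$, the matrix $\hat\Sigma=T^{-1}\sum_tX_tX_t^\top$ satisfies $\hat\Sigma\succeq I/(2\kappa)$ and has diagonal entries at most $2\kappa^2$.

Given $Z$ and $\Gamma$, the noise in (2) is centred Gaussian with covariance norm at most $Cn$. On $\mathcal E$, its contribution to each least squares coefficient has variance at most $Cn/T$. All $N\le T$ contributions are then at most $C\sqrt{n\log T/T}$, except with probability $1/T$.

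The lags beyond $L$ in (2) have second moment at most $Cn^2r^{-2L}\le T^{-3}$. By Markov's inequality, their sample mean square is at most $T^{-2}$ except with probability $1/T$. On $\mathcal E$, they then change the coefficients by at most $C/T$.

Summing over lags and using Lemma 1 for the tail, we find that with probability at least $1-3/T$,

$$\max_i\sum_{l\ge0}\|\hat\omega_{l,i}-h_{l,i}\beta_i\|_1\le\varepsilon.\tag{10}$$

**2. Columns.** Assume (10) and fix $j$. Replacing $\hat g$ by $g$ changes the criterion (4) by at most $C\varepsilon$, uniformly over the feasible set. The true pair $(a^j,b^j)$ is feasible and satisfies (3). Hence

$$\sum_{l\ge0}\bigl|g_l^\top(a^j-\hat a^j)-(b^j-\hat b^j)g_{l-1,j}\bigr|\le C\varepsilon.\tag{11}$$

Put $\xi_i=\beta_{i1}(a^j_i-\hat a^j_i)/\kappa^2$ and $\xi_0=\beta_{j1}(b^j-\hat b^j)/\kappa^2$. The constraints of Step 2 give $\xi\in\Xi_j$ and $|\xi_0|\le1$. By (11), the function $f$ of Lemma 2 is at most $C\varepsilon$ in modulus on the closed unit disc. Therefore

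$$|\xi_0|\le C\varepsilon^\theta,\qquad\max_{l\le K}|p_l(\xi)|\le C^{K+1}\varepsilon^\theta.$$

Let $\eta=\varepsilon^{\theta/(2A)}$. If the constant in the hypothesis on $T$ is large enough, then $C^{K+1}\varepsilon^\theta\le\eta^A$ and $\eta\le e^{-C_2K}$. The event in Lemma 4 covers all of $\Xi_j$ at once, so it applies to the data-dependent $\xi$. On that event $\|\xi\|_1\le C\sqrt\eta$. The errors are bounded on the exceptional events, and so for every $j$,

$$\mathbb E\bigl(\|\hat a^j-a^j\|_1+|\hat b^j-b^j|\bigr)\le(n/T)^\alpha.\tag{12}$$

**3. Parameters and links.** Before rescaling,

$$|\hat S_{ij}-S_{ij}|\le\kappa|\hat a^j_i-a^j_i|+\kappa^2|a^j_i|\,|\hat a^i_i-a^i_i|,\qquad\sum_{j\ne i}|a^j_i|\le\kappa.$$

Rescaling at most doubles the $\ell_1$ error of a row. The error in $\hat\gamma_j$ is at most $C(|\hat b^j-b^j|+|\hat a^j_j-a^j_j|)$. Since $g_{0,j}\ge1/\kappa$, the error in $\hat\beta_j$ is at most $C(\varepsilon+|\hat a^j_j-a^j_j|)$ under (10). Moreover $\mathcal L\le C$ always.

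These bounds and (12) prove i). Each misclassified pair contributes at least $w_0/2$ to $n\mathcal L$, which proves ii).

**4. Regret.** The row sums of $\hat S$ are at most $\bar\rho$, and $0\le\hat\gamma_i\le\bar\gamma$. So $|\hat G(\zeta)|$ has row sums at most $C$ for $|\zeta|\le r$. We have

$$\hat G-G=G\{\hat S-S+\zeta(\hat\Gamma-\Gamma)\}\hat G.$$

Using the column sums of $|G|$ and the row sums of $|\hat G|$, we get $|\hat G-G|_1\le Cn\mathcal L$ on $|\zeta|=r$. Cauchy's formula gives $|\hat G_l-G_l|_1\le Cr^{-l}n\mathcal L$.

Let $\psi_i^\top$ be row $i$ of $(G_0B,\dots,G_LB)$, and let $\hat\psi_i^\top$ be its estimate. Then

$$\|\psi_i\|_1+\|\hat\psi_i\|_1\le C,\qquad\sum_i\|\hat\psi_i-\psi_i\|_1\le Cn\mathcal L.$$

Consequently,

$$\frac1{nT}\sum_{i,t}\{(\hat\psi_i-\psi_i)^\top X_t\}^2\le\frac1n\sum_i\|\hat\psi_i-\psi_i\|_1^2\,\max_x\hat\Sigma_{xx}\le C\mathcal L\max_x\hat\Sigma_{xx}.$$

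On $\mathcal E$ the right side is at most $C\mathcal L$. By Cauchy–Schwarz, its expectation on $\mathcal E^c$ is at most $C\sqrt{N\,\mathbb P(\mathcal E^c)}\le C/T$. Also $\mathbb E(\mu_{it}-\psi_i^\top X_t)^2\le Cr^{-2L}$. Thus $\mathbb E\|\hat\mu-\mu\|^2/(nT)\le(n/T)^\alpha$.

The oracle $Y^*$ lies in the affine space of Step 4, so $\|\hat Y-Y^*\|\le\|\hat\mu-Y^*\|$. Together with (5), this proves iii). ∎

## Appendix C. Proof of Theorem 2

Parts 1–3 are conditional on $\Gamma$, with bounds that are uniform in $\Gamma$. We write $\mathsf I$ for mutual information.

**1. Information in the totals.** We use the covering argument of Yang and Barron (1999). Given $Z$ and $\pi$, the vector $Y_a$ is Gaussian with the mean in (2). Its covariance $\Sigma_h$ is Toeplitz, with symbol $\|h(\zeta)\|^2$ on $|\zeta|=1$. This symbol lies in $[cn,Cn]$. The upper bound is Lemma 1. The lower bound follows from $(F-\zeta\Gamma)^\top h(\zeta)=\mathbf 1$ and $\|F-\zeta\Gamma\|_2\le C$.

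Let $\varepsilon=\min(1,\sqrt{n/T})$. Suppose two relabellings have responses $h$ and $h'$ with

$$\max_i\sum_l|h_{l,i}-h'_{l,i}|\le\varepsilon.\tag{13}$$

The squared distance between their means has expectation at most $Tn\varepsilon^2$ over $Z$. Their symbols differ by at most $Cn\varepsilon$. So the eigenvalues $x_t$ of $\Sigma_{h'}^{-1}\Sigma_h$ lie in $[c,C]$ and within $C\varepsilon$ of $1$. The expected Kullback–Leibler divergence between the two conditional laws is therefore at most

$$\frac{Tn\varepsilon^2}{2cn}+\frac12\sum_{t=1}^T(x_t-1-\log x_t)\le CT\varepsilon^2\le Cn.$$

Take $L'=\lceil C\log(e/\varepsilon)\rceil$. Group the relabellings into cells by rounding each $h_{l,i}$ with $l<L'$ down to a multiple of $\varepsilon/(2L')$. By Lemma 1, (13) holds within each cell, and there are at most $(CL'/\varepsilon)^{nL'}$ cells.

The information about $\pi$ is at most the entropy of its cell plus the information given the cell. By convexity, the latter is at most the largest expected divergence within a cell. Hence

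$$\mathsf I(\pi;Y_a\mid Z)\le Cn\log^2(e+T/n).\tag{14}$$

**2. Information in the anchors.** In a fully anchored period, delete one anchor, since the total determines it. Each period then has $m_t\le n-1$ anchors.

Because $\|F-\zeta\Gamma\|_2\le C$ on the unit circle, $\operatorname{Var}(V\mid\pi)\succeq cI$. Schur complements are monotone. So the covariance of $Y_H$ given $(Y_a,Z,\pi)$ dominates the block-diagonal matrix with blocks $c(I_{m_t}-\mathbf 1\mathbf 1^\top/n)$. Each block has determinant

$$c^{m_t}(1-m_t/n)\ge c^{m_t}/(m_t+1)\ge(c/e)^{m_t}.$$

The differential entropy of $Y_H$ given $(Y_a,Z,\pi)$ is thus at least $-Cm$. Its unconditional entropy is at most $Cm$, because $\mathbb EY_{it}^2\le C$. Hence $\mathsf I(\pi;Y_H\mid Y_a,Z)\le Cm$. Since $Z$ is independent of $\pi$, (14) gives

$$\mathsf I(\pi;Z,Y_a,Y_H)\le C\iota\,n\log n.\tag{15}$$

**3. Recovery of links.** Let $\hat E$ be a list of at most $C_3n$ pairs computed from the data, for a constant $C_3$. Let $\delta\ge(\log n)^{-1/2}$. We claim that

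$$\mathbb P(\hat E\text{ contains at least }\delta n\text{ links})\le C\iota/\delta.\tag{16}$$

First suppose that $\hat E$ is independent of $\pi$. Any set of at least $\delta n$ links contains $M=\lceil\delta n/(4d)\rceil$ vertex-disjoint ones. The network $S_0$ has at most $2^{dn}$ such collections. Each is mapped into $\hat E$ with probability at most

$$\frac{(C_3n)^M}{n(n-1)\cdots(n-2M+1)}\le\Bigl(\frac{e^2C_3}{n}\Bigr)^M.$$

Under independence, the event in (16) therefore has probability at most $p_0=n^{-\delta n/(8d)}$. By the data processing inequality, its true probability is at most

$$\frac{\mathsf I(\pi;Z,Y_a,Y_H)+\log2}{\log(1/p_0)}.$$

With (15), this gives (16). Since $\iota\ge1/\log n$, we may take $\delta=\sqrt\iota$. The expected number of links in a list of size $dn$ is then at most $\delta n+dn\cdot C\iota/\delta\le Cn\sqrt\iota$. This proves i).

**4. Regret.** Suppose that $\iota\le c$, $T\ge\log^2n$, and that some predictor $\hat Y$ has average regret below $c$. Here $(T+m)/(nT)\to0$. For small $c$, (5) gives

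$$\mathbb E\|\hat Y-\mu\|^2/(nT)\le(w_0/16)^2/8.$$

Call $i$ *accurate* if $T^{-1}\sum_t(\hat Y_{it}-\mu_{it})^2\le(w_0/16)^2$. By Markov's inequality, at least half of the regions are accurate with probability at least $3/4$.

Let $z_{jt,1}$ be the first covariate, so that $\mathbb E(\mu_{it}z_{jt,1}\mid\pi,\Gamma)=(G_0)_{ij}$. By (F1), with probability tending to one, for all $i$ and $j$,

$$\Bigl|T^{-1}\sum_t\mu_{it}z_{jt,1}-(G_0)_{ij}\Bigr|\le w_0/8,\qquad T^{-1}\sum_tz_{jt,1}^2\le4.$$

For accurate $i$, Cauchy–Schwarz then shows that $P_{ij}=T^{-1}\sum_t\hat Y_{it}z_{jt,1}$ is within $w_0/4$ of $(G_0)_{ij}$ for all $j$.

Consider the list $\{j\ne i:P_{ij}\ge w_0/2\}$ for an accurate $i$. It contains every $j$ with $S_{ij}>0$, because $G_0\ge S$. It has at most $C_3=4/\{w_0(1-\bar\rho)\}$ elements, because $G_0$ is nonnegative with row sums at most $1/(1-\bar\rho)$.

Form these lists for all $i$, and discard those longer than $C_3$. With probability at least $1/2$, the remaining pairs include at least $n/2$ links. For small $c$ this contradicts (16), which proves ii).

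**5. Sufficiency of anchors.** This is the argument of Greenshtein and Ritov (2004) for $\ell_1$-constrained regression. Define $X_t$ and $\psi_i$ as before, now with $L=\lceil\log^2n\rceil$. Let $C_0$ be the bound on $\|\psi_i\|_1$ from Lemma 1. Let $\hat\psi_i$ minimize the mean of $(Y_{it}-\psi^\top X_t)^2$ over the $q$ anchored dates, subject to $\|\psi\|_1\le C_0$.

Condition on $\Gamma$, and apply (F1) to the coordinates of $(X_t,Y_t,\mu_t)$. Put $Q_i(\psi)=\mathbb E(\mu_{it}-\psi^\top X_t)^2$. Uniformly in $i$ and feasible $\psi$, the empirical criterion is within $C\Delta_q$ of $Q_i(\psi)+\mathbb EV_{it}^2$. Therefore

$$Q_i(\hat\psi_i)\le Q_i(\psi_i)+C\Delta_q\le C/n+C\Delta_q.$$

The mean of $(\mu_{it}-\hat\psi_i^\top X_t)^2$ over all $T$ dates exceeds $Q_i(\hat\psi_i)$ by at most $C\Delta_T$. Moreover $\mathbb E(\Delta_q+\Delta_T)\le C\sqrt{(\log n)/q}$. Projecting as in Step 4 and using (5) proves iii). ∎

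## Appendix D. Proof of Proposition 1

Parts 1–4 of Appendix C use Lemma 1 only on the disc $|\zeta|\le r$, where it holds for any $\gamma_i\in[0,\bar\gamma]$. They do not use irreducibility.

**i)** Here $h(\zeta)=(1-\rho-\gamma\zeta)^{-1}\mathbf 1$ for every $\pi$. The left side of (14) is zero, and parts 2–4 apply with the new $\iota$.

**ii)** The proof of Theorem 1 uses irreducibility only in part 1 of Lemma 4. If $T\ge n^C$ with $C$ large, then $\eta$ is smaller than any prescribed power of $1/n$. We may then declare all regions near, and apply Lemma 3 to all sets of at most $s$ regions. There are at most $sn^s$ such sets, so part 3 of Lemma 4 gives its conclusion directly.

For disjoint pairs, let $i'$ be the partner of $i$. Then

$$h(\zeta)^\top e_i=\frac{1+\rho-\zeta\gamma_{i'}}{(1-\zeta\gamma_i)(1-\zeta\gamma_{i'})-\rho^2}.$$

This is Lipschitz in $\gamma_{i'}$, uniformly on $|\zeta|=r$. Given $\Gamma$, rounding each $\gamma_{i'}$ to a multiple of $c\varepsilon$ produces at most $(C/\varepsilon)^n$ cells, and (13) holds within each by Cauchy's formula. The bound (14) improves to $Cn\log(e+T/n)$, and the rest of the proof is unchanged. ∎
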